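\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=violet]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\diag}{diag}
\newcommand{\sE}{\mathsf E}
\newcommand{\sH}{\mathsf H}
\newcommand{\sX}{\mathsf X}
\newcommand{\sY}{\mathsf Y}
\newcommand{\fJ}{f^{\mathrm J}}

\title{Retrodictive tests beyond operator convexity: exact and approximate optimality of the Nussbaum--Szko\l{}a distributions}
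\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Among retrodictive tests with a flat reference, the Nussbaum--Szko\l{}a distributions are known to minimize every operator-convex $f$-divergence. Here we study what survives for other convex generators, keeping the flat reference and full-rank states in finite dimension. We prove that if some test has total variation distance $\delta$, then the Nussbaum--Szko\l{}a distributions are at distance at most $8e\,\delta\log(e^2/\delta)$, in every dimension. For the Matusita divergence with exponent $1<p\leq2$, they are optimal within a factor $8/(p-1)$. One family of states shows that both bounds are best possible up to absolute constants. For exact optimality, we give a necessary and sufficient condition on the divided differences of a $C^2$ generator. Exact optimality forces operator convexity unless the generator grows at least as fast as that of the Jeffreys divergence, both at zero and at infinity. This threshold is sharp: a small multiple of any compactly supported $C^4$ function vanishing at $1$ can be added to the Jeffreys generator without losing optimality. We also exhibit an explicit optimal generator whose quantum divergence violates data processing. The variational principle therefore does not by itself imply monotonicity.
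\end{abstract}

\section{Introduction}\label{sec:introduction}

A pair of probability distributions can represent a pair of quantum states well for one measure of distinguishability and poorly for another. When a representation is singled out by an optimization, it is therefore natural to ask for which measures it is optimal, and how much it loses for the others.

Buscemi recently singled out the Nussbaum--Szko\l{}a distributions \cite{NS} in this way \cite{Buscemi}. His \textit{retrodictive tests} couple two of Matsumoto's reverse tests \cite{Matsumoto} through the Petz transpose, and produce a forward law $F$ and a reverse law $R$. For operator-convex $f$, the divergence $D_f(R\Vert F)$ is minimized by spectral decompositions. When the reference state is maximally mixed, or \textit{flat}, the minimizing laws are the Nussbaum--Szko\l{}a distributions, and the minimum is Petz's quantum $f$-divergence \cite{Petz86}.

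Operator convexity is a rigid condition. It implies real analyticity, and it excludes the total variation distance. For that distance, the theorem of \cite{Buscemi} can still be applied through the Hellinger divergence: if some test has distance $\delta$, the spectral test has distance at most $2\sqrt\delta$. Matsumoto showed that his canonical reverse test need not minimize total variation \cite{Matsumoto}. In his setting, the square root cannot be improved and operator convexity cannot be relaxed (Remark~\ref{rem:endpoint}).

Does the same hold at the flat reference? We show that both conclusions change. First, the square root can be replaced by $\delta\log(1/\delta)$, and by nothing of smaller order. The logarithm is the limiting case of a family of linear bounds. For the Matusita divergence $\sum|R^{1/p}-F^{1/p}|^p$ with $1<p\leq2$, the largest factor that any test can gain over the Nussbaum--Szko\l{}a distributions lies between $1/(200(p-1))$ and $8/(p-1)$.

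Second, exact optimality is strictly weaker than operator convexity. For $C^2$ generators, we characterize it by a relaxation of Kraus's criterion \cite{Kraus}. The two notions agree for every convex generator whose ratio to the Jeffreys generator $(u-1)\log u$ has lower limit zero at either end of the half-line. At exactly Jeffreys growth they separate. There are optimal generators that are not analytic, and the explicit generator
\begin{align}
f^*(u)=(u-1)\log u-\frac{(u-1)^2}{4(u+1)}
\label{eq:fstar}
\end{align}
is optimal although its Petz divergence violates data processing. This bears on the question raised at the end of \cite{Buscemi}, of which transformations can be realized by classical processing of tests: at the flat reference, some quantum channels cannot.

The upper bounds rest on a trace-norm estimate for the Zeno product formula \cite{Chernoff,MS}, which compares a POVM with the spectral measure of its mean. The closest earlier results that we know are de la Salle's orthogonalization theorem for POVMs \cite{dlS} and Connes's joint-distribution lemma \cite{Connes}. The former involves no distance between outcomes and does not preserve the mean. The latter bounds what is here the Nussbaum--Szko\l{}a total variation by the Hellinger distance, which is the square-root estimate above. Our lower bounds use the mechanism of Anderson's orthogonality catastrophe \cite{Anderson,GKM}, in the familiar model of a ring threaded by a flux \cite{KOS}.

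Section~\ref{sec:tests} recalls the experiment. Sections~\ref{sec:approximate} and~\ref{sec:ring} prove the upper bounds and the matching lower bounds. Section~\ref{sec:exact} characterizes exact optimality, and Section~\ref{sec:jeffreys} locates the growth threshold. Section~\ref{sec:channel} extends the optimality statements to processes containing a unital channel.

\section{Retrodictive tests at the flat reference}\label{sec:tests}

Throughout, Hilbert spaces are finite-dimensional, states are faithful, logarithms are natural, and $\|\cdot\|_p$ is the Schatten norm. A \textit{weighted POVM} $\sE=\{E_i,\lambda_i\}$ is a finite POVM with a real weight attached to each effect. Its \textit{mean} is $\sum_i\lambda_iE_i$. Zero effects are discarded. We identify a Hermitian operator with the weighted POVM formed by its spectral projections and eigenvalues. By Naimark dilation, any complex numbers $w_i$ satisfy
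\begin{align}
\Bigl\|\sum_iw_iE_i\Bigr\|_\infty\leq\max_i|w_i|.
\label{eq:contraction}
\end{align}

The following is the parametrization of \cite[Section 2.2]{Buscemi} for the reference $I/d$, with all weights divided by the dimension $d$.

\begin{definition}\label{def:admissible}
An \textit{admissible implementation} for the states $(\rho,\sigma)$ is a pair of weighted POVMs $\sE=\{E_i,\lambda_i\}$ and $\sH=\{H_j,\mu_j\}$ with nonnegative weights and with means $\rho$ and $\sigma$, respectively. Its forward and reverse laws are
\begin{align*}
F_{ij}=\lambda_i\Tr[E_iH_j],\qquad R_{ij}=\mu_j\Tr[E_iH_j].
\end{align*}
\end{definition}

Thus the forward process prepares $E_i/\Tr E_i$ with probability $\lambda_i\Tr E_i$ and then measures $\{H_j\}$. The reverse process exchanges the two POVMs. The spectral decompositions $\rho=\sum_kr_kP_k$ and $\sigma=\sum_ls_lQ_l$ give the Nussbaum--Szko\l{}a distributions
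\begin{align*}
F^\star_{kl}=r_k\Tr[P_kQ_l],\qquad R^\star_{kl}=s_l\Tr[P_kQ_l].
\end{align*}
Refining the spectral projections does not change any divergence between these laws.

A \textit{generator} is a convex function $f:(0,\infty)\to\mathbb R$ with $f(1)=0$. It defines
\begin{align}
D_f(R\Vert F)=\sum_{i,j}\lambda_if\!\left(\frac{\mu_j}{\lambda_i}\right)\Tr[E_iH_j].
\label{eq:divergence}
\end{align}
If exactly one of the two weights vanishes, the summand is defined by its limit. If both weights vanish, or if the trace does, it is zero. The conjugate generator $\widetilde f(u)=uf(1/u)$ exchanges $R$ and $F$, and is operator convex if and only if $f$ is. The Petz divergence is $S_f(\sigma\Vert\rho):=D_f(R^\star\Vert F^\star)$. At the flat reference, Theorem 3.1 of \cite{Buscemi} states that
\begin{align}
D_f(R\Vert F)\geq S_f(\sigma\Vert\rho)
\label{eq:optimality}
\end{align}
for every admissible implementation and every operator-convex generator.

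We shall consider the total variation distance and the Matusita divergences \cite{LV},
\begin{align*}
\TV(R,F)=\frac12\sum_{i,j}|R_{ij}-F_{ij}|,\qquad
M_p(R,F)=\sum_{i,j}\bigl|R_{ij}^{1/p}-F_{ij}^{1/p}\bigr|^p,\qquad 1\leq p\leq2.
\end{align*}
The generator of $M_p$ is $|u^{1/p}-1|^p$. It is operator convex for $p=2$, whereas for $p<2$ it is not twice differentiable at $1$. For $a\geq b\geq0$ we have $(a^{1/p}-b^{1/p})^p\leq a-b\leq p\,(a^{1/p}-b^{1/p})a^{1-1/p}$. Summing, and using H\"older's inequality for the second bound, gives
\begin{align}
M_p\leq2\TV,\qquad \TV\leq p\,(M_p/2)^{1/p}.
\label{eq:comparison}
\end{align}
With $p=2$, these inequalities and \eqref{eq:optimality} yield $\TV(R^\star,F^\star)\leq2\sqrt{\TV(R,F)}$.

\section{Approximate spectral optimality}\label{sec:approximate}

\begin{theorem}[Optimality up to a constant factor]\label{thm:matusita}
Let $1<p\leq2$. For all faithful states $\rho,\sigma$ in any finite dimension, and every admissible implementation at the flat reference,
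\begin{align}
M_p(R^\star,F^\star)\leq\frac{8}{p-1}\,M_p(R,F).
\label{eq:matusita}
\end{align}
\end{theorem}

\begin{corollary}[Total variation]\label{cor:tv}
Under the same assumptions, put $\delta=\TV(R,F)$. Then
\begin{align}
\TV(R^\star,F^\star)\leq8e\,\delta\log\frac{e^2}{\delta},
\label{eq:tv}
\end{align}
where the right-hand side is zero if $\delta=0$.
\end{corollary}

\begin{proof}
We optimize over $p$, as in Yano's extrapolation argument \cite{Yano}. By \eqref{eq:comparison} and \eqref{eq:matusita},
\begin{align*}
\TV(R^\star,F^\star)\leq p\left(\frac{8\delta}{p-1}\right)^{1/p}.
\end{align*}
This settles the case $\delta=0$. Otherwise, set $L=\log(e/\delta)\geq1$ and $p=1+1/L$. Then $\delta^{1/p}\leq e\delta$, $(8L)^{1/p}\leq8L$ and $pL=L+1$, which gives \eqref{eq:tv}.
\end{proof}

The rest of this section proves Theorem~\ref{thm:matusita}. Both sides of \eqref{eq:matusita} are continuous in $p$, so we assume $1<p<2$. We first treat a translation-invariant cost, and then apply the result to the $p$-th roots of the weights.

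\subsection{Characteristic functions}

For weighted POVMs $\sX=\{E_i,x_i\}$ and $\sY=\{H_j,y_j\}$ with real weights, define
\begin{align*}
\Delta_p(\sX,\sY)&=\sum_{i,j}|x_i-y_j|^p\Tr[E_iH_j],
\qquad
\varphi_\sX(t)=\sum_ie^{\mathrm itx_i}E_i,\\
n_{\sX,\sY}(t)&=\operatorname{Re}\Tr\bigl[I-\varphi_\sX(t)^\dagger\varphi_\sY(t)\bigr]
=\sum_{i,j}\bigl(1-\cos t(x_i-y_j)\bigr)\Tr[E_iH_j].
\end{align*}
Each $\varphi_\sX(t)$ is a contraction by \eqref{eq:contraction}. The standard integral for $|x|^p$ gives
\begin{align}
\Delta_p(\sX,\sY)=\frac1{c_p}\int_0^\infty n_{\sX,\sY}(t)\,\frac{dt}{t^{1+p}},
\qquad
c_p=\int_0^\infty\frac{1-\cos t}{t^{1+p}}\,dt=\frac{\pi}{2\Gamma(p+1)\sin(\pi p/2)}.
\label{eq:fourier}
\end{align}
Expanding a Hilbert--Schmidt norm, we also have
\begin{align}
2n_{\sX,\sY}=n_{\sX,\sX}+n_{\sY,\sY}+\|\varphi_\sX-\varphi_\sY\|_2^2.
\label{eq:polarization}
\end{align}
We shall use two consequences of this identity. The first is
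\begin{align}
\Delta_p(\sX,\sX)+\Delta_p(\sY,\sY)\leq2\Delta_p(\sX,\sY).
\label{eq:self-distance}
\end{align}
The second concerns Hermitian operators $X,Y$, for which $2n_{X,Y}(t)=\|e^{\mathrm itX}-e^{\mathrm itY}\|_2^2$. By \eqref{eq:fourier}, $\Delta_p^{1/2}$ therefore satisfies the triangle inequality on Hermitian operators.

\subsection{Replacing a POVM by its mean}

The quantity $n_{\sX,\sX}$ measures the failure of $\varphi_\sX$ to be unitary, and is quadratic in the amplitude that leaks out of the system in a Naimark dilation. The next lemma shows that it nevertheless controls a trace norm linearly.

\begin{lemma}[Dyadic Zeno estimate]\label{lem:zeno}
Let $\sX$ be a weighted POVM with mean $X$. For every $t>0$,
\begin{align*}
\|\varphi_\sX(t)-e^{\mathrm itX}\|_1\leq\sum_{k\geq1}2^{k-1}\,n_{\sX,\sX}(t/2^k).
\end{align*}
\end{lemma}

\begin{proof}
By Naimark dilation, $\varphi_\sX(s)=V^\dagger U(s)V$ for an isometry $V$ and a unitary group $U(s)$. With $\Pi=I-VV^\dagger$,
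\begin{align*}
\varphi_\sX(2s)-\varphi_\sX(s)^2=\bigl(\Pi U(-s)V\bigr)^\dagger\bigl(\Pi U(s)V\bigr).
\end{align*}
Each factor on the right has squared Hilbert--Schmidt norm $\Tr I-\|\varphi_\sX(s)\|_2^2=n_{\sX,\sX}(s)$. Hence
\begin{align*}
\|\varphi_\sX(2s)-\varphi_\sX(s)^2\|_1\leq n_{\sX,\sX}(s).
\end{align*}
Contractions satisfy $\|S^m-T^m\|_1\leq m\|S-T\|_1$. Taking $s=t/2^k$ and $m=2^{k-1}$, we obtain
\begin{align*}
\bigl\|\varphi_\sX(t/2^{k-1})^{2^{k-1}}-\varphi_\sX(t/2^k)^{2^k}\bigr\|_1\leq2^{k-1}n_{\sX,\sX}(t/2^k).
\end{align*}
Since $\varphi_\sX(s)=I+\mathrm isX+O(s^2)$, we have $\varphi_\sX(t/m)^m\to e^{\mathrm itX}$ as $m\to\infty$. Summing over $k$ proves the claim.
\end{proof}

\begin{proposition}[Contraction to the means]\label{prop:means}
Let $\sX,\sY$ be weighted POVMs with means $X,Y$, and let $1<p<2$. Then
\begin{align*}
\Delta_p(X,Y)\leq\frac{\Delta_p(\sX,\sY)}{1-2^{1-p}}\leq\frac2{p-1}\,\Delta_p(\sX,\sY).
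\end{align*}
\end{proposition}

\begin{proof}
Replace $\varphi_\sX$ and $\varphi_\sY$ by the two unitary groups, one at a time. Lemma~\ref{lem:zeno} and \eqref{eq:polarization} give
\begin{align*}
n_{X,Y}(t)
&\leq n_{\sX,\sY}(t)+\|\varphi_\sX(t)-e^{\mathrm itX}\|_1+\|\varphi_\sY(t)-e^{\mathrm itY}\|_1\\
&\leq\sum_{k\geq0}2^k\,n_{\sX,\sY}(t/2^k).
\end{align*}
Under the integral \eqref{eq:fourier}, the $k$-th term contributes $2^{k(1-p)}\Delta_p(\sX,\sY)$. The geometric series gives the first inequality. The second follows from $1-2^{-q}\geq q/2$ for $0\leq q\leq1$.
\end{proof}

\subsection{Passing to roots}

Taking roots of the weights does not commute with taking the mean. The next two lemmas control the resulting error.

\begin{lemma}[Schatten perturbations]\label{lem:schatten}
For Hermitian $X,Y$ and $1<p<2$,
\begin{align*}
\Delta_p(X,Y)\leq\frac{\|X-Y\|_p^p}{p-1}.
\end{align*}
\end{lemma}

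\begin{proof}
Fix $t>0$. Split the spectral decomposition of $Y-X$ as $Z'+Z''$, where $Z'$ contains the eigenvalues $z$ with $t|z|\leq2$. Duhamel's formula, used once in each norm, gives
\begin{align*}
n_{X,Y}(t)
&\leq\tfrac12\|e^{\mathrm itX}-e^{\mathrm it(X+Z')}\|_2^2+\|e^{\mathrm it(X+Z')}-e^{\mathrm itY}\|_1\\
&\leq\tfrac12t^2\|Z'\|_2^2+t\|Z''\|_1
=\sum_z\min\{t^2z^2/2,\;t|z|\},
\end{align*}
where eigenvalues are counted with multiplicity. Moreover,
\begin{align*}
\int_0^\infty\min\{t^2z^2/2,\;t|z|\}\,\frac{dt}{t^{1+p}}=\frac{2^{1-p}\,|z|^p}{(2-p)(p-1)}.
\end{align*}
We have $\sin(\pi p/2)\leq\pi(2-p)/2$, and log-convexity of $\Gamma$ gives $\Gamma(p+1)\leq2^{p-1}$. Thus $c_p\geq2^{1-p}/(2-p)$, and \eqref{eq:fourier} completes the proof.
\end{proof}

\begin{lemma}[The root of the mean]\label{lem:root}
Let $\{E_i,\lambda_i\}$ have nonnegative weights and mean $\rho$, and let $1<p<2$. If $X$ is the mean of $\sX=\{E_i,\lambda_i^{1/p}\}$, then
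\begin{align*}
\|\rho^{1/p}-X\|_p^p\leq\tfrac12\Delta_p(\sX,\sX).
\end{align*}
\end{lemma}

\begin{proof}
Put $x_i=\lambda_i^{1/p}$. The functions $u^{1/p}$ and $u^{p-1}$ are operator concave. Jensen's operator inequality \cite{HP} therefore gives
\begin{align*}
Z:=\rho^{1/p}-X\geq0,\qquad X^{p-1}\geq\sum_jx_j^{p-1}E_j.
\end{align*}
Operator monotonicity of $u^{p-1}$ yields the McCarthy inequality
\begin{align*}
\Tr\rho=\Tr[X(X+Z)^{p-1}]+\Tr[Z(X+Z)^{p-1}]\geq\Tr X^p+\Tr Z^p.
\end{align*}
Consequently,
\begin{align*}
\|Z\|_p^p\leq\Tr\rho-\Tr[XX^{p-1}]
&\leq\sum_{i,j}\bigl(x_i^p-x_ix_j^{p-1}\bigr)\Tr[E_iE_j]\\
&=\frac12\sum_{i,j}(x_i-x_j)\bigl(x_i^{p-1}-x_j^{p-1}\bigr)\Tr[E_iE_j].
\end{align*}
The claim follows from $|x_i^{p-1}-x_j^{p-1}|\leq|x_i-x_j|^{p-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:matusita}]
Let $\sX=\{E_i,\lambda_i^{1/p}\}$ and $\sY=\{H_j,\mu_j^{1/p}\}$ have means $X$ and $Y$. Then
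\begin{align*}
M:=M_p(R,F)=\Delta_p(\sX,\sY),\qquad M_p(R^\star,F^\star)=\Delta_p(\rho^{1/p},\sigma^{1/p}).
\end{align*}
Lemmas~\ref{lem:schatten} and~\ref{lem:root}, together with \eqref{eq:self-distance}, give
\begin{align*}
\Delta_p(\rho^{1/p},X)+\Delta_p(Y,\sigma^{1/p})\leq\frac{M}{p-1}.
\end{align*}
The square roots of these two terms therefore add up to at most $\sqrt{2M/(p-1)}$. Proposition~\ref{prop:means} bounds $\Delta_p(X,Y)^{1/2}$ by the same number. Hence the triangle inequality
\begin{align}
\Delta_p(\rho^{1/p},\sigma^{1/p})^{1/2}
\leq\Delta_p(\rho^{1/p},X)^{1/2}+\Delta_p(X,Y)^{1/2}+\Delta_p(Y,\sigma^{1/p})^{1/2}
\label{eq:triangle}
\end{align}
bounds the left-hand side by $2\sqrt{2M/(p-1)}$. Squaring proves \eqref{eq:matusita}.
\end{proof}

\section{Matching lower bounds from a twisted ring}\label{sec:ring}

Two states that share a large positive part admit a test that nearly matches that part. Their eigenvectors can nevertheless be misaligned on many scales at once. For odd $d\geq3$, let $U_\pm$ be the periodic and antiperiodic shifts on $\mathbb C^d$, defined by $U_\pm e_a=e_{a+1}$ for $a<d$ and $U_\pm e_d=\pm e_1$. Set
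\begin{align}
\rho=\frac{3I-U_+-U_+^\dagger}{3d},\qquad
\sigma=\frac{3I-U_--U_-^\dagger}{3d},\qquad
\delta_d=\frac2{3d}.
\label{eq:ring}
\end{align}
Both operators are faithful states.

\begin{theorem}[Sharpness]\label{thm:sharp}
For the states \eqref{eq:ring}, with the infimum taken over admissible implementations,
\begin{align}
\inf\TV(R,F)\leq\delta_d,\qquad
\TV(R^\star,F^\star)\geq\frac4{\pi^2}\,\delta_d\log d.
\label{eq:sharp}
\end{align}
Consequently, the order $\delta\log(1/\delta)$ in \eqref{eq:tv} is optimal as $\delta\to0$. Moreover, for every $1<p\leq2$, the constant $8$ in \eqref{eq:matusita} cannot be replaced by a number smaller than $1/200$.
\end{theorem}

\begin{proof}
Let $\Pi_\pm$ be the projection onto the span of $e_1\mp e_d$. Separating the bond that closes the ring gives
\begin{align*}
\rho=N+\delta_d\Pi_+,\qquad\sigma=N+\delta_d\Pi_-,\qquad
N=\frac1{3d}\Bigl(I+\sum_{a<d}(e_a-e_{a+1})(e_a-e_{a+1})^\dagger\Bigr).
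\end{align*}
Write the spectral decomposition $N=\sum_k\nu_kN_k$, and fix $0<\eta<1$. Consider the weighted POVM consisting of
\begin{itemize}
\item the effects $(1-\eta)N_k$, with weights $\nu_k/(1-\eta)$;
\item the effect $\eta\Pi_\pm$, with weight $\delta_d/\eta$;
\item the effect $\eta(I-\Pi_\pm)$, with weight $0$.
\end{itemize}
The two signs give an admissible implementation for $(\rho,\sigma)$. Its laws agree on the records $(k,k)$, whose total probability is $(1-\eta)\Tr N=(1-\eta)(1-\delta_d)$. Letting $\eta\downarrow0$ proves the first inequality in \eqref{eq:sharp}.

The eigenvectors of $\rho$ and $\sigma$ can be taken to be the plane waves $d^{-1/2}\sum_ae^{-\mathrm ia\theta}e_a$, with eigenvalues $(3-2\cos\theta)/(3d)$. The allowed angles are $\theta_k=2\pi k/d$ for $\rho$ and $\theta'_l=2\pi(l+\frac12)/d$ for $\sigma$, where $k,l\in\mathbb Z_d$. The squared overlaps are $d^{-2}\sin^{-2}((\theta'_l-\theta_k)/2)$. Writing the difference of cosines as a product, we find
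\begin{align*}
\TV(R^\star,F^\star)=\frac{\delta_d}{d^2}\sum_{k,l\in\mathbb Z_d}
\frac{|\sin(\pi(l+k+\frac12)/d)|}{|\sin(\pi(l-k+\frac12)/d)|}.
\end{align*}
Since $d$ is odd, $(k,l)\mapsto(l+k,l-k)$ is a bijection of $\mathbb Z_d^2$. The double sum is therefore the product of
\begin{align*}
\sum_{a=0}^{d-1}\sin\frac{\pi(a+\frac12)}d&=\frac1{\sin(\pi/2d)}\geq\frac{2d}\pi,\\
\sum_{b=0}^{d-1}\frac1{\sin(\pi(b+\frac12)/d)}&\geq\frac{2d}\pi\sum_{b=0}^{(d-3)/2}\frac1{b+\frac12}\geq\frac{2d}\pi\log d.
\end{align*}
This proves the second inequality in \eqref{eq:sharp}.

Given a small $\delta$, take the least odd $d$ with $\delta_d<\delta$. Then some implementation has distance less than $\delta$, while the spectral one has distance of order $\delta\log(1/\delta)$.

Finally, suppose that $M_p(R^\star,F^\star)\leq C\,M_p(R,F)$ holds for all states and implementations. By \eqref{eq:comparison} and \eqref{eq:sharp},
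\begin{align*}
C\geq\left(\frac{4}{\pi^2p}\right)^p(\log d)^p\,\delta_d^{\,p-1}.
\end{align*}
Choose an odd $d$ between $e^{1/(p-1)}$ and $2e^{1/(p-1)}$. The three factors are then at least $4/\pi^4$, $1/(p-1)$ and $1/(3e)$, respectively. Their product exceeds $1/(200(p-1))$.
\end{proof}

\section{Exact spectral optimality}\label{sec:exact}

We now ask when no implementation gains anything over the spectral one.

\begin{definition}\label{def:flat-optimal}
A generator $f$ is \textit{flat-optimal} if \eqref{eq:optimality} holds in every finite dimension, for all faithful states and all admissible implementations.
\end{definition}

Let $\sH=\{H_j,\mu_j\}$ have strictly positive weights and mean $B$. For a function $g$ on $(0,\infty)$, define its Jensen gap and its rescalings by
\begin{align*}
G_\sH(g)=\sum_jg(\mu_j)H_j-g(B),\qquad g_\lambda(x)=\lambda g(x/\lambda).
\end{align*}
The gap is linear in $g$ and vanishes on affine functions. A continuous $g$ is operator convex if and only if all its gaps are positive semidefinite. One direction is Jensen's operator inequality. For the other, form $\sH$ as the equal mixture of the spectral measures of two positive definite operators.

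\begin{lemma}[One-sided reduction]\label{lem:reduction}
A generator $f$ is flat-optimal if and only if both $g=f$ and $g=\widetilde f$ satisfy
\begin{align}
\sum_i\Tr\bigl[E_i\,G_\sH(g_{\lambda_i})\bigr]\geq0
\label{eq:J}
\end{align}
for all weighted POVMs $\sE=\{E_i,\lambda_i\}$ and $\sH$ with strictly positive weights, in every finite dimension.
\end{lemma}

\begin{proof}
For $g=f$, the left-hand side of \eqref{eq:J} is the decrease in \eqref{eq:divergence} when $\sH$ is replaced by the spectral decomposition of its mean. Sufficiency then follows from the two-step replacement of \cite{Buscemi}: use $f$ to replace $\sH$, and then $\widetilde f$ to replace $\sE$. Zero weights are handled by adding $\varepsilon$ to all weights and letting $\varepsilon\downarrow0$. Each summand of \eqref{eq:divergence} converges to its prescribed value, and the spectral expression is continuous because $\rho,\sigma>0$.

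For necessity, dilate $\sE$ to a projective measurement on $\mathcal H\oplus\mathcal K$, with the same weights. Extend $\sH$ by the single effect $I_{\mathcal K}$, with weight $1$. The new gap is $G_\sH(\cdot)\oplus0$, so the left-hand side of \eqref{eq:J} is unchanged. Next, add one more dimension, with one new effect in each POVM, and choose its two positive weights so that the two means have equal traces. Dividing all weights by this trace multiplies the left-hand side of \eqref{eq:J} by a positive number. We now have an admissible implementation whose first POVM is projective, and \eqref{eq:J} for $f$ is exactly \eqref{eq:optimality}. Exchanging the two states gives the statement for $\widetilde f$.
\end{proof}

Write $g[x,y,z]$ for the second divided difference of a $C^2$ function, and $\circ$ for the entrywise product. In an eigenbasis of $B$, with eigenvalues $\beta_k$,
\begin{align}
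G_\sH(g)=\sum_j\bigl(g[\beta_k,\mu_j,\beta_l]\bigr)_{k,l}\circ W_j,
\qquad W_j=(\mu_j-B)H_j(\mu_j-B)\geq0.
\label{eq:newton}
\end{align}
To see this, multiply Newton's formula
\begin{align*}
g(\mu_j)=g(\beta_k)+g[\beta_k,\beta_l](\mu_j-\beta_k)+g[\beta_k,\mu_j,\beta_l](\mu_j-\beta_k)(\mu_j-\beta_l)
\end{align*}
by $(H_j)_{kl}$ and sum over $j$. The first term gives $g(B)_{kl}$, and the second vanishes because $B$ is the mean.

\begin{theorem}[A criterion of Kraus type]\label{thm:criterion}
A generator $f\in C^2(0,\infty)$ is flat-optimal if and only if both $g=f$ and $g=\widetilde f$ have the following property. For all $n$ and all $x_1,\ldots,x_n>0$, there is a real symmetric matrix $Y$ with zero diagonal such that
\begin{align}
K_s:=\bigl(s\,g[sx_k,s,sx_l]\bigr)_{k,l=1}^n\geq Y\qquad\text{for every }s>0.
\label{eq:K}
\end{align}
\end{theorem}

Kraus's criterion for operator convexity \cite{Kraus} is the same condition with $Y=0$.

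\begin{proof}
By Lemma~\ref{lem:reduction}, it suffices to show that \eqref{eq:J} and \eqref{eq:K} are equivalent for a fixed $g$.

Assume \eqref{eq:K}, and let $Y_j$ be the matrix associated with the points $x_k=\beta_k/\mu_j$. For these points, the matrix $(g_\lambda[\beta_k,\mu_j,\beta_l])_{k,l}$ equals $\mu_j^{-1}K_{\mu_j/\lambda}$. Equation~\eqref{eq:newton} and the Schur product theorem give
\begin{align*}
G_\sH(g_\lambda)\geq\sum_j\mu_j^{-1}\,Y_j\circ W_j\qquad\text{for every }\lambda>0.
\end{align*}
The right-hand side is traceless and does not depend on $\lambda$. Since $\sum_iE_i=I$, inequality \eqref{eq:J} follows.

Conversely, assume \eqref{eq:J}, and fix the points $x_k$ and finitely many numbers $s_1,\ldots,s_m>0$. We claim that
\begin{align}
\sum_i\Tr[\omega_iK_{s_i}]\geq0
\label{eq:dual}
\end{align}
whenever the $\omega_i$ are real positive semidefinite matrices whose sum is diagonal. By continuity, we may assume that $\sum_i\omega_i=D^2$, where $D=\diag(v)$ and the vector $v$ has positive entries. Put $B=\diag(x_1,\ldots,x_n)$. For small $\varepsilon>0$, let $(u_j,a_j)\in\mathbb R^n\oplus\mathbb R$ be an orthonormal eigenbasis of
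\begin{align*}
\begin{pmatrix}B&\varepsilon v\\ \varepsilon v^{\mathsf T}&1\end{pmatrix}>0,
\end{align*}
with eigenvalues $\mu_j$. Then $\sH=\{u_ju_j^{\mathsf T},\mu_j\}$ is a weighted POVM with mean $B$. The eigenvalue equation $(\mu_j-B)u_j=\varepsilon a_jv$ gives $W_j=\varepsilon^2a_j^2vv^{\mathsf T}$.

The probability distribution that assigns mass $a_j^2$ to $\mu_j$ has mean $1$ and variance $\varepsilon^2\|v\|^2$. Its support stays in a compact subset of $(0,\infty)$. Hence \eqref{eq:newton} gives
\begin{align*}
\varepsilon^{-2}G_\sH(g_{1/s})\longrightarrow DK_sD\qquad(\varepsilon\downarrow0).
\end{align*}
Applying \eqref{eq:J} with $E_i=D^{-1}\omega_iD^{-1}$ and $\lambda_i=1/s_i$ proves \eqref{eq:dual}.

Now consider the convex cone of tuples $(Y+Z_1,\ldots,Y+Z_m)$ of real symmetric matrices, where $Y$ has zero diagonal and $Z_i\geq0$. This cone is closed: along a convergent sequence the diagonals of the $Z_i$ are bounded, and hence so are the $Z_i$. Its dual cone consists precisely of the tuples $(\omega_i)$ considered above. By \eqref{eq:dual} and the bipolar theorem, some $Y$ with zero diagonal satisfies $Y\leq K_{s_i}$ for all $i$. Finally, for each $s$, the set of such matrices $Y\leq K_s$ is compact, because $K_s-Y\geq0$ has a fixed diagonal. The finite intersection property gives \eqref{eq:K}.
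\end{proof}

\begin{remark}[Generators that are not smooth]
Condition \eqref{eq:J} is preserved by dilations $g\mapsto g(s\,\cdot)$, by positive linear combinations, and by pointwise limits. A convex function therefore satisfies it if and only if all its multiplicative mollifications do. Theorem~\ref{thm:criterion} thus applies to arbitrary generators after mollification.
\end{remark}

\section{The Jeffreys threshold}\label{sec:jeffreys}

Whether \eqref{eq:J} is weaker than operator convexity depends on the growth of the generator. If some rescaling $g_\lambda$ is almost affine, that weight can be assigned to all directions but one, and \eqref{eq:J} then tests the gap in the remaining direction. The Jeffreys generator $\fJ(u)=(u-1)\log u$ marks the growth at which this argument stops working.

\subsection{Slower growth: operator convexity is necessary}

\begin{theorem}[Rigidity]\label{thm:rigidity}
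Let $f$ be a generator such that
\begin{align*}
\liminf_{u\to\infty}\frac{f(u)}{\fJ(u)}=0\qquad\text{or}\qquad\liminf_{u\to0}\frac{f(u)}{\fJ(u)}=0.
\end{align*}
Then $f$ is flat-optimal if and only if it is operator convex. In particular, this holds whenever $f(u)$ is bounded near zero or $f(u)/u$ is bounded near infinity.
\end{theorem}

\begin{proof}
Sufficiency is \eqref{eq:optimality}. For necessity, note that $\fJ$ is its own conjugate. Replacing $f$ by $\widetilde f$ if needed, we may assume the first condition. Let $f'$ denote the right derivative. For every $L>1$,
\begin{align}
\inf_{s>0}\bigl[f'(sL)-f'(s/L)\bigr]=0.
\label{eq:flat-window}
\end{align}
Otherwise, iteration would give $f'(u)\geq c\log u-C$ for $u\geq1$ and some $c>0$, contrary to the hypothesis.

Fix $\sH$ with strictly positive weights, and choose $L$ so that they all lie in $[1/L,L]$. The derivative of $f_{1/s}$ is $f'(s\,\cdot)$. By \eqref{eq:flat-window}, suitable choices of $s$ make $f_{1/s}$ uniformly as close as we wish to an affine function on $[1/L,L]$. Thus $\inf_s\|G_\sH(f_{1/s})\|_1=0$.

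For a unit vector $v$, apply \eqref{eq:J} to the effects $vv^\dagger$ and $I-vv^\dagger$, with weights $1$ and $1/s$. This gives
\begin{align*}
v^\dagger G_\sH(f)\,v\geq-\|G_\sH(f_{1/s})\|_1\qquad\text{for every }s>0.
\end{align*}
Hence $G_\sH(f)\geq0$ for every $\sH$, and $f$ is operator convex.
\end{proof}

\subsection{Jeffreys growth: optimality is stable under perturbation}

\begin{theorem}[Optimal generators that are not operator convex]\label{thm:flexibility}
The following generators are flat-optimal.
\begin{enumerate}
\item The function $\fJ+\varepsilon g$, where $g$ is any real $C^4$ function with compact support in $(0,\infty)$ and $g(1)=0$, and $|\varepsilon|$ is at most a positive constant depending only on $g$.
\item The function $f^*$ defined in \eqref{eq:fstar}.
\end{enumerate}
\end{theorem}

If $\varepsilon g\neq0$, the first function is not real analytic and so is not operator convex. For $f^*$, the failure of operator convexity follows from Corollary~\ref{cor:no-dpi} below.

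\begin{proof}
The functions in the first statement are convex for small $\varepsilon$, and $f^*$ is convex because $(f^*)''(u)=u^{-1}+u^{-2}-2(u+1)^{-3}>0$. We verify \eqref{eq:J}. Fix $\sE$ and $\sH$, abbreviate $G=G_\sH$, and put
\begin{align*}
T=\Tr G(x\log x)\geq0.
\end{align*}
Up to an affine function, $\fJ_\lambda(x)$ equals $x\log x-\lambda\log x$. The first term does not depend on $\lambda$, and the second is operator convex. Therefore
\begin{align}
\sum_i\Tr\bigl[E_i\,G(\fJ_{\lambda_i})\bigr]\geq T.
\label{eq:reserve}
\end{align}
We show that $T$ dominates the contribution of the perturbation.

Let $h_z(x)=(x-z)^{-1}$ for $z=te^{\mathrm i\theta}$, with $t>0$ and $0<|\theta|\leq\pi$. Since $h_z[x,\mu,y]=h_z(x)h_z(\mu)h_z(y)$, equation \eqref{eq:newton} becomes
\begin{align}
G(h_z)=\sum_jh_z(\mu_j)\,h_z(B)\,W_j\,h_z(B).
\label{eq:resolvent-gap}
\end{align}
For $x>0$ we have $|x-z|\geq(x+t)\,|\sin(\theta/2)|$. The Cauchy--Schwarz inequality thus gives
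\begin{align*}
\|G(h_z)\|_1\leq\sum_j|h_z(\mu_j)|\Tr\bigl[|h_z(B)|^2W_j\bigr]\leq\frac{\Tr G(h_{-t})}{|\sin(\theta/2)|^3}.
\end{align*}
The identity $x\log x=\int_0^\infty\bigl(\frac x{1+t}-1+\frac t{x+t}\bigr)dt$ implies $\int_0^\infty t\Tr G(h_{-t})\,dt=T$. Hence
\begin{align}
\int_0^\infty\|G(h_{te^{\mathrm i\theta}})\|_1\,t\,dt\leq\frac{T}{|\sin(\theta/2)|^3}.
\label{eq:ray}
\end{align}
Moreover, by \eqref{eq:contraction}, any complex numbers $w_i$ satisfy
\begin{align}
\Bigl|\sum_iw_i\Tr[E_i\,G(h_z)]\Bigr|\leq\max_i|w_i|\;\|G(h_z)\|_1.
\label{eq:decoupling}
\end{align}

For the first statement, we use the almost analytic extension of the Helffer--Sj\"ostrand calculus \cite{HS}. Extend $g$ by zero to $\mathbb R$, choose a smooth compactly supported $\chi$ equal to $1$ near zero, and set
\begin{align*}
g^\sharp(x+\mathrm iy)=\chi(y)\sum_{m=0}^3g^{(m)}(x)\frac{(\mathrm iy)^m}{m!}.
\end{align*}
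This is a $C^1$ function with compact support, and $\bar\partial g^\sharp=O(|y|^3)$. There is therefore a constant $C_g$ such that $|\bar\partial g^\sharp(te^{\mathrm i\theta})|\leq C_g|\sin(\theta/2)|^3$ for all $t$ and $\theta$. The Cauchy--Pompeiu formula and a change of variables give
\begin{align*}
g_\lambda(x)=\frac1\pi\int_{\mathbb C}(\bar\partial g^\sharp)(z/\lambda)\,h_z(x)\,dA(z),
\end{align*}
where $dA$ is area measure. The bound on the coefficient depends only on $\arg z$, and so is uniform in $\lambda$. Integrating \eqref{eq:decoupling} in polar coordinates and using \eqref{eq:ray}, we obtain
\begin{align*}
\Bigl|\sum_i\Tr[E_i\,G(g_{\lambda_i})]\Bigr|\leq2C_g\,T.
\end{align*}
By \eqref{eq:reserve}, the function $\fJ+\varepsilon g$ satisfies \eqref{eq:J} when $2C_g|\varepsilon|\leq1$. Its conjugate $\fJ+\varepsilon\widetilde g$ has the same form, so Lemma~\ref{lem:reduction} applies for small $\varepsilon$.

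For the second statement, $f^*$ is its own conjugate, and it equals $\fJ(u)-(u+1)^{-1}$ up to an affine function. Thus $G(f^*_\lambda)=G(\fJ_\lambda)-\lambda^2G(h_{-\lambda})$. By \eqref{eq:resolvent-gap}, the function $z\mapsto zG(h_z)$ is holomorphic in a neighbourhood of the closed left half-plane and is $O(|z|^{-2})$ at infinity. Cauchy's formula gives
\begin{align*}
-\lambda^2G(h_{-\lambda})=\frac1{2\pi}\int_{\mathbb R}\frac{\mathrm it\lambda}{\mathrm it+\lambda}\,G(h_{\mathrm it})\,dt.
\end{align*}
The coefficient has modulus at most $|t|$ for every $\lambda$. Applying \eqref{eq:decoupling}, and then \eqref{eq:ray} with $\theta=\pm\pi/2$, yields
\begin{align*}
\Bigl|\sum_i\lambda_i^2\Tr[E_i\,G(h_{-\lambda_i})]\Bigr|\leq\frac{2^{3/2}}\pi\,T\leq T.
\end{align*}
Together with \eqref{eq:reserve}, this proves \eqref{eq:J} for $f^*$.
\end{proof}

\subsection{Optimality without data processing}

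\begin{corollary}\label{cor:no-dpi}
The divergence $S_{f^*}$ is the minimum of $D_{f^*}(R\Vert F)$ over admissible implementations, and it is convex in each state separately. Nevertheless, there are faithful states $\rho,\sigma$ and a channel $\Lambda$, with $\Lambda(\rho)$ and $\Lambda(\sigma)$ faithful, such that
\begin{align}
S_{f^*}(\Lambda(\sigma)\Vert\Lambda(\rho))>S_{f^*}(\sigma\Vert\rho).
\label{eq:violation}
\end{align}
In particular, no stochastic map sends the Nussbaum--Szko\l{}a distributions of $(\rho,\sigma)$ to the laws of an admissible implementation for $(\Lambda(\rho),\Lambda(\sigma))$ at the flat reference.
\end{corollary}

\begin{proof}
The first assertion is Theorem~\ref{thm:flexibility}. Separate convexity follows by the mixing argument of \cite[Proposition 5.1]{Buscemi}. Indeed, a mixture of the spectral measures of several states is a weighted POVM whose mean is their average, and \eqref{eq:divergence} is affine under this operation.

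For \eqref{eq:violation}, we pass to the induced metric, as in \cite{LR}. Set
\begin{align*}
\kappa(u)=\frac{f^*(u)}{(u-1)^2}=\frac{\log u}{u-1}-\frac1{4(u+1)}.
\end{align*}
Since $P_k(\sigma-\rho)Q_l=(s_l-r_k)P_kQ_l$, we have $S_{f^*}(\sigma\Vert\rho)=\sum_{k,l}r_k^{-1}\kappa(s_l/r_k)\|P_k(\sigma-\rho)Q_l\|_2^2$. For traceless Hermitian $X$, continuity of the functional calculus then gives
\begin{align*}
S_{f^*}(\rho+\varepsilon X\Vert\rho)=\varepsilon^2\sum_{k,l}r_k^{-1}\kappa(r_l/r_k)\,\|P_kXP_l\|_2^2+o(\varepsilon^2).
\end{align*}
If \eqref{eq:violation} never occurred, this quadratic form would be a monotone metric. Petz's classification \cite{Petz96} states that a metric of this form is monotone in all dimensions only if $1/\kappa$ is operator monotone. By L\"owner's theorem, the analytic continuation of $\kappa$ would then have nonpositive imaginary part in the upper half-plane. However, $\operatorname{Im}\kappa(-1+\mathrm i\eta)=1/(4\eta)+O(1)$ as $\eta\downarrow0$, a contradiction.

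Finally, a stochastic map as in the statement would contradict \eqref{eq:violation}, by classical data processing and flat-optimality. Since operator-convex generators satisfy data processing \cite{Petz86}, we also conclude that $f^*$ is not operator convex.
\end{proof}

\begin{remark}[Comparison with an endpoint reference]\label{rem:endpoint}
The results above depend on the flat reference. Take instead the reference $\rho$ and a trivial first test, which is Matsumoto's setting. The laws are then $F_j=\Tr[\rho H_j]$ and $R_j=\mu_jF_j$, where $\sH$ has mean $B=\rho^{-1/2}\sigma\rho^{-1/2}$ \cite{Buscemi,Matsumoto}.

Spectral optimality now requires $\Tr[\rho\,G_\sH(f)]\geq0$ whenever $\Tr[\rho B]=1$. A one-dimensional direct summand removes this normalization constraint. Optimality for all states therefore forces $G_\sH(f)\geq0$, that is, operator convexity.

The square-root loss also occurs. For $0<\theta<1$, take
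\begin{align*}
\rho=\begin{pmatrix}1-\theta^2&0\\0&\theta^2\end{pmatrix},\qquad
B=\begin{pmatrix}1&\theta\\ \theta&1\end{pmatrix},\qquad
w_\pm=\begin{pmatrix}\theta\\ \pm1\end{pmatrix}.
\end{align*}
The spectral test has total variation $\theta/2$. The effects $(1-\theta^2)e_1e_1^\dagger$, $\frac12w_+w_+^\dagger$ and $\frac12w_-w_-^\dagger$, with weights $1$, $2$ and $0$, also have mean $B$, and they give total variation at most $\theta^2$.
\end{remark}

\section{Retrodictive tests with a unital channel}\label{sec:channel}

Let $\mathcal E$ be a unital channel on $\mathcal H$. It preserves the flat reference, and its Petz transpose is $\mathcal E^\dagger$. The laws of the corresponding test in \cite[Section 6]{Buscemi} are
\begin{align*}
F_{ij}=\lambda_i\Tr[H_j\mathcal E(E_i)],\qquad R_{ij}=\mu_j\Tr[H_j\mathcal E(E_i)].
\end{align*}
In this section, $F^\star$ and $R^\star$ denote these laws for the spectral implementation.

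\begin{theorem}[Unital dynamics]\label{thm:channel}
Let $\mathcal E$ be a unital channel on a finite-dimensional system, and let $\rho,\sigma$ be faithful. Every admissible implementation satisfies \eqref{eq:matusita} for $1<p\leq2$, as well as \eqref{eq:tv}. It also satisfies $D_f(R\Vert F)\geq D_f(R^\star\Vert F^\star)$ for every flat-optimal $f$.
\end{theorem}

\begin{proof}
Both $\{\mathcal E(E_i)\}$ and $\{\mathcal E^\dagger(Q_l)\}$ are POVMs. The last assertion therefore follows by applying \eqref{eq:J} twice, as in Lemma~\ref{lem:reduction}.

For the other assertions, define $\Delta_p^{\mathcal E}$ and $n^{\mathcal E}$ using the coupling $\Tr[H_j\mathcal E(E_i)]$, so that
\begin{align*}
n^{\mathcal E}_{\sX,\sY}=\operatorname{Re}\Tr[I-\mathcal E(\varphi_\sX)^\dagger\varphi_\sY].
\end{align*}
A unital channel contracts every Schatten norm. Hence $n_{\sX,\sX}+n_{\sY,\sY}\leq2n^{\mathcal E}_{\sX,\sY}$. It follows that \eqref{eq:self-distance} holds with $\Delta_p^{\mathcal E}$ on the right, and that the proof of Proposition~\ref{prop:means} applies with $\Delta_p^{\mathcal E}$ on both sides.

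Let $\{C_a\}$ be Kraus operators of $\mathcal E$. For Hermitian $X,Y$,
\begin{align*}
2n^{\mathcal E}_{X,Y}(t)=\sum_a\|C_ae^{\mathrm itX}-e^{\mathrm itY}C_a\|_2^2.
\end{align*}
Also, $\sum_a\|C_aZ\|_2^2=\sum_a\|ZC_a\|_2^2=\|Z\|_2^2$ for every $Z$. Minkowski's inequality then gives \eqref{eq:triangle} with $\Delta_p^{\mathcal E}$ on the left and in the middle term on the right. The remaining steps in the proofs of Theorem~\ref{thm:matusita} and Corollary~\ref{cor:tv} are unchanged.
\end{proof}

\section{Discussion}\label{sec:discussion}

At the flat reference, spectral implementations are thus more robust than the argument by operator Jensen suggests. They lose at most a logarithm for total variation and at most a constant factor for each Matusita divergence with $1<p\leq2$, and both losses are determined up to absolute constants. They remain exactly optimal for some generators outside the operator-convex cone, although only at Jeffreys growth or faster.

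Several questions remain. The criterion of Theorem~\ref{thm:criterion} does not provide an integral representation of the flat-optimal generators, and our Fourier argument does not cover Matusita exponents $p>2$. It would also be useful to know how the loss in total variation passes from $\delta\log(1/\delta)$ to $\sqrt\delta$ along the power references of \cite{Buscemi}, which join the flat reference to an endpoint.

\end{document}
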